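# Protecting Global Properties of Datasets with Instance-Optimal Additive Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much noise a statistic needs in order to hide a global property of the underlying dataset. The Approximate Wasserstein Mechanism of Chen and Ohrimenko adds Laplace noise of scale $W/\epsilon$ when the competing distributions are $(W,\delta)$-close. We replace this hypothesis by a weaker one that is also necessary up to a constant in the scale, and we replace Laplace noise by one explicit distribution. For every scalar query, every set of protected pairs and every $(\epsilon,\delta)$, the resulting mechanism has error within an absolute constant of the best additive noise, with no loss in $\epsilon$ or $\delta$. Error is measured by a stretched-exponential moment. In dimension $m$ the factor is $O(m)$, which is optimal for a fixed noise distribution, and it remains constant against noise with independent coordinates. If the distributions match local moments below order $k$, scale $8W/(k\epsilon^{1/k})$ suffices. On a simple counting query our error is $O(1)$, while Laplace noise under any calibration needs $\Omega(1/(\epsilon\sqrt{\log(1/\epsilon)}))$ for pure privacy.

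## 1 INTRODUCTION

The secret in a dataset need not belong to any single record. It may be the demographic makeup of a hospital's patients or the spread of salaries in a firm. Property inference attacks recover such information from published outputs (Ateniese et al., 2015; Ganju et al., 2018).

Chen and Ohrimenko (2023) model this threat with distribution privacy (Kawamoto and Murakami, 2019). Their general mechanism extends the Wasserstein Mechanism of Song et al. (2017). Suppose each protected pair of query distributions can be coupled to within distance $W$, except with probability $\delta$. They show that Laplace noise of scale $W/\epsilon$ then gives $(\epsilon,\delta)$-distribution privacy. Nietert et al. (2022) give a related robust Wasserstein mechanism.

Several works refine this calibration. Ding (2022) and Yang et al. (2026) average the privacy loss over a transport plan. Pierquin et al. (2024) allow general noise and Rényi guarantees, and Ding et al. (2026) calibrate with finite-order transport costs. These results are sufficient conditions. To our knowledge, none shows that its noise is close to the least possible on the given instance. We will see that neither Laplace nor Gaussian noise can have this property, however it is calibrated.

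We construct a noise distribution that does. Our contributions are the following.

- We give a closeness condition that characterizes the optimal additive noise, and a single distribution that attains it (Theorem 1). The condition is implied by $(W,\delta)$-closeness.
- We show that this distribution contains every sufficiently small noise as an exact independent summand (Theorem 2). The comparison therefore holds for every privacy notion that is preserved by post-processing.
- We improve the scale $W/\epsilon$ to $8W/(k\epsilon^{1/k})$ under a moment condition of order $k$ (Theorem 3), and we compare with mechanisms that are not additive (Theorem 4).
- We prove a gap of nearly $1/\epsilon$ over every calibration of Laplace noise (Theorem 5). We also show that the dimension factor and the heavy tails of our noise cannot be avoided (Theorem 6).

## 2 PRIVACY FRAMEWORK

### 2.1 Distribution Privacy

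An instance consists of a set $\Theta$ of distributions of a dataset $\mathfrak D$, a set of protected pairs $\Psi\subseteq\Theta\times\Theta$, and a query $F$ with values in $\mathbb R^m$. We write $f_\theta$ for the law of $F(\mathfrak D)$ under $\theta$.

**Definition 2.1 (Distribution Privacy).** Let $\epsilon,\delta\ge0$. A mechanism $\mathcal M$ is $(\epsilon,\delta)$-distribution private if, for all $(\theta_i,\theta_j)\in\Psi$ and measurable $S$,
$$\Pr(\mathcal M(\mathfrak D)\in S\mid\theta_i)\le e^\epsilon\Pr(\mathcal M(\mathfrak D)\in S\mid\theta_j)+\delta .$$

We say *private* when the parameters are clear. Integrating over level sets shows that the indicator of $S$ may be replaced by any measurable function with values in $[0,1]$. In a mechanism $F+Z$, the noise $Z$ is always independent of the data.

**Definition 2.2 ($(W,\delta)$-closeness; Chen and Ohrimenko, 2023).** Distributions $\mu,\nu$ are $(W,\delta)$-close if some coupling $(X,Y)$ of them has $\Pr(\|X-Y\|_1\le W)\ge1-\delta$.

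### 2.2 Error of a Mechanism

Let $\phi(t)=\min\{t,3\sqrt t\}$ and $\Phi(z)=\sum_{l=1}^m\phi(|z_l|)$. Define
$$\operatorname{err}(Z)=\inf\{\alpha>0:\ \mathbb E\,e^{\Phi(Z/\alpha)}\le2\},\qquad \mathrm{OPT}=\inf\{\operatorname{err}(Z):F+Z\text{ is private}\}.$$

The error is homogeneous, and a positive finite infimum in its definition is attained. It is at most the usual subexponential norm of $\|Z\|_1$, so it is finite for Laplace, Gaussian and bounded noise. Since $\phi$ is subadditive, $\operatorname{err}(Z)\le\alpha$ implies $\Pr(\|Z\|_1>t\alpha)\le2e^{-\phi(t)}$. Theorem 6 explains why we use a measure between polynomial and exponential moments.

**Lemma 2.1.** If $\operatorname{err}(Z)\le\alpha$ and $s\ge4\alpha>0$, then
$$\mathbb E\big[\|Z/s\|_1e^{\Phi(Z/s)}\big]\le2\alpha/s .$$
In particular, $\mathbb E\|Z\|_1\le2\alpha$ and $\mathbb E\,e^{\Phi(Z/s)}\le1+2\alpha/s$.

The proof is in Appendix A. By the lemma, independent Laplace noise of scale $b$ in each coordinate has error at least $mb/2$.

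### 2.3 Relation to Other Work

Pierquin et al. (2024) prove that distribution privacy is equivalent to Pufferfish privacy (Kifer and Machanavajjhala, 2014), so our results apply there too. For differential privacy, Geng and Viswanath (2016) find the optimal noise for a given sensitivity and privacy level. Ghosh et al. (2012) find one mechanism for counting queries that is optimal for all users. Our universality is instead over all instances and privacy levels.

Our tools have classical origins. Boll (1955) showed that a location experiment is less informative than another exactly when it arises by adding independent noise. The series in Lemma 3.2 is the deconvolution iteration of Van Cittert (1931). Infinite products of sinc functions as rapidly decaying band-limited functions go back to Ingham (1934). Theorem 3 uses Taylor cancellation as in the ideal metrics of Zolotarev (1976), and Theorem 4(a) uses Hunt–Stein averaging (Lehmann and Romano, 2005). The step we add is a density whose derivatives of all orders are bounded by the density itself, which keeps the deconvolution nonnegative.

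## 3 UNIVERSAL NOISE MECHANISM

### 3.1 Mechanism

The Wasserstein argument uses one property of the Laplace density, namely that its first derivative is bounded by a multiple of the density. We ask this of every derivative.

**Definition 3.1 (Regularity).** Let $s>0$. A $C^\infty$ function $h:\mathbb R^m\to[0,\infty)$ is *$s$-regular* if, for all $x,y$ and all multi-indices $a$,
$$|\partial^ah(x)|\le s^{-|a|}h(x),\tag{1}$$
$$h(x+y)\le e^{\Phi(y/s)}h(x).\tag{2}$$
An *$s$-test* is a function $g$ such that both $g$ and $1-g$ are $s$-regular.

**Definition 3.2 (Closeness at a Scale).** The pair $(\mu,\nu)$ is *$(\epsilon,\delta)$-close at scale $s$* if every $s$-test $g$ satisfies
$$\int g\,d\mu\le e^\epsilon\int g\,d\nu+\delta .$$

This condition weakens as $s$ grows. Let $s^*\in[0,\infty]$ be the infimum of the scales at which it holds for all $(f_{\theta_i},f_{\theta_j})$ with $(\theta_i,\theta_j)\in\Psi$.

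Our noise is $V=(V_1,\dots,V_m)$, with independent coordinates of density
$$\xi(x)\ \propto\ \prod_{n=1}^\infty u\Big(\frac{x}{10n^2}\Big),\qquad u(x)=\frac{\sin^2x+\sinh^21}{(1+x^2)\sinh^21}.$$

**Lemma 3.1.** The density $\xi$ is well defined and $sV$ has an $s$-regular density. There is an absolute constant $C_0$ with $\operatorname{err}(sV)\le C_0ms$.

The proof is in Appendix A. We can now state the main result.

**Theorem 1.** Fix any instance and any $\epsilon,\delta\ge0$.

(a) If all protected pairs are $(\epsilon,\delta)$-close at scale $s$, then $F+sV$ is $(\epsilon,\delta)$-distribution private.

(b) Conversely, suppose $F+Z$ is $(\epsilon,\delta)$-distribution private and $\operatorname{err}(Z)\le\alpha$, with $\alpha>0$. Then all protected pairs are $(\epsilon,\delta)$-close at scale $4\alpha$.

(c) For $W,\epsilon>0$, every $(W,\delta)$-close pair is $(\epsilon,\delta)$-close at scale $W/\epsilon$.

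Consequently $F+sV$ is private for every $s>s^*$, and
$$\tfrac14\,s^*\ \le\ \mathrm{OPT}\ \le\ C_0m\,s^* .$$

By (c), our error never exceeds $2C_0$ times that of the Approximate Wasserstein Mechanism, in any dimension. Section 4 shows that it can be smaller by a factor of order $1/\epsilon$.

The converse rests on the next lemma, which says that a small noise can be removed from a regular function without making it negative.

**Lemma 3.2 (Nonnegative Deconvolution).** Let $h\ge0$ be $C^\infty$ and satisfy (1). Let $\omega\ge1$ be measurable, with $h(x+ty)\le\omega(y/s)h(x)$ for all $x,y$ and $t\in[0,1]$. Suppose that
$$\mathbb E\big[\min\{\|Z/s\|_1,2\}\,\omega(Z/s)\big]\le\tfrac12 .\tag{3}$$
Define $Df(x)=\mathbb E[f(x)-f(x+Z)]$. Then $\tilde h=\sum_{j\ge0}D^jh$ converges pointwise and satisfies
$$0\le\tilde h\le2h,\qquad \mathbb E\,\tilde h(x+Z)=h(x).$$
The hypotheses hold whenever $h$ is $s$-regular and $\operatorname{err}(Z)\le s/4$.

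*Proof.* Rescale so that $s=1$. If $h$ has a zero then $h\equiv0$, so assume $h>0$. For a $C^\infty$ function $f$ put
$$\|f\|=\sup_{a,x}\frac{|\partial^af(x)|}{h(x)}.$$
By (1), $\|h\|=1$. If $\|f\|<\infty$, then
$$|\partial^af(x+y)-\partial^af(x)|\le\min\{\|y\|_1,2\}\,\omega(y)\,\|f\|\,h(x).$$
The bound with $\|y\|_1$ follows by integrating the gradient of $\partial^af$ along the segment from $x$ to $x+y$. The bound with $2$ is the triangle inequality.

By (3) and local boundedness of $h$, we may differentiate $Df$ under the expectation any number of times. This gives $\|Df\|\le\|f\|/2$. Hence $|D^jh|\le2^{-j}h$, the series converges, and $|\tilde h-h|\le h$.

The partial sums $h_J=\sum_{j<J}D^jh$ satisfy
$$\mathbb E\,h_J(x+Z)=(I-D)h_J(x)=h(x)-D^Jh(x).$$
They are bounded in absolute value by $2h$, and $\mathbb E\,h(x+Z)<\infty$ by the difference bound above. Dominated convergence gives $\mathbb E\,\tilde h(x+Z)=h(x)$.

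For the last claim take $\omega=e^\Phi$ and apply Lemma 2.1. ∎

*Proof of Theorem 1.* (a) Let $p$ be the density of $sV$ and fix a measurable set $S$. Put
$$g(x)=\Pr(x+sV\in S)=\int_Sp(y-x)\,dy .$$
Inequalities (1) and (2) for $p$ justify differentiation under the integral, and they pass to $g$ by integration. The same holds for $1-g$, which is the integral over the complement of $S$. Thus $g$ is an $s$-test. For this $g$, Definition 3.2 is exactly the privacy inequality for $S$.

(b) Let $g$ be a $4\alpha$-test and apply Lemma 3.2 to $g$ and to $1-g$. Since $D$ annihilates constants, the two resulting functions are $\tilde g$ and $1-\tilde g$. Both are nonnegative, so $\tilde g$ takes values in $[0,1]$. Privacy of $F+Z$ now gives
$$\int g\,df_{\theta_i}=\mathbb E[\tilde g(F+Z)\mid\theta_i]\le e^\epsilon\,\mathbb E[\tilde g(F+Z)\mid\theta_j]+\delta=e^\epsilon\int g\,df_{\theta_j}+\delta .$$

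(c) Let $(X,Y)$ be the coupling of Definition 2.2 and let $g$ be a $(W/\epsilon)$-test. On the event $\|X-Y\|_1\le W$, inequality (2) gives $g(X)\le e^\epsilon g(Y)$. The complementary event contributes at most $\delta$ to $\mathbb Eg(X)$.

The final inequalities follow from (a), (b) and Lemma 3.1. ∎

A curator does not need to optimize over tests. Privacy at a given scale is equivalent to $\int(p_i-e^\epsilon p_j)_+\le\delta$ for the output densities $p_i,p_j$ of each protected pair. Every $s>s^*$ passes this check, so it suffices to double $s$ until the check is passed.

### 3.2 Simulating Other Noise

Applying Lemma 3.2 to the noise density itself gives a comparison that does not refer to any instance.

**Theorem 2.**

(a) If $s>0$ and $\operatorname{err}(Z)\le s/4$, then $sV$ has the law of $Z+R$ for some $R$ independent of $Z$.

(b) Let $Z_1,\dots,Z_d$ be independent scalars with $\operatorname{err}(Z_l)\le\alpha_l$, and let $A$ be an $m\times d$ matrix. If $F+AZ$ is private, then so is $F+A(4\alpha_1V_1,\dots,4\alpha_dV_d)^{\mathrm T}$.

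(c) Let $m=1$, and for an integer $N\ge1$ let $V^{(N)}$ have density proportional to $u(x/(6N))^N$. If $F+Z$ is private and $\mathbb E|Z|^{2N}\le\alpha^{2N}$, then $F+8^{N+1}\alpha V^{(N)}$ is private.

By (a), $F+sV$ is a post-processing of $F+Z$, so it also inherits all Rényi guarantees of $F+Z$.

Part (b) has no dimension factor. It covers independent Laplace noise and Gaussian noise of any covariance, including the directional and eigenvector mechanisms of Chen and Ohrimenko.

Part (c) handles competitors with polynomial tails. For example, $V^{(2)}$ has finite variance, so it achieves root mean squared error within an absolute constant of the best possible $L^4$ error. The proofs for the rest of the paper are in Appendices B and C.

### 3.3 Variant Using Matching Moments

Closeness at a scale can be certified by a coupling that records cancellation as well as distance.

**Definition 3.3 (Closeness to Order $k$).** Distributions $\mu,\nu$ are *$(W,\delta)$-close to order $k$* if there are random vectors $X\sim\mu$, $Y\sim\nu$ and $T$, and an event $G$ of probability at least $1-\delta$, such that:

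- on $G$, both $\|X-T\|_1\le W$ and $\|Y-T\|_1\le W$;
- $\mathbb E[\mathbf 1_G((X-T)^a-(Y-T)^a)\mid T]=0$ for all multi-indices with $|a|<k$.

Taking $T=Y$ shows that $(W,\delta)$-close distributions are close to order 1.

**Theorem 3.** Let $0<\epsilon\le1$ and $W>0$. If all protected pairs are $(W,\delta)$-close to order $k$, then they are $(\epsilon,\delta)$-close at scale
$$s=\frac{8W}{k\,\epsilon^{1/k}} .$$
Hence $F+sV$ is $(\epsilon,\delta)$-distribution private.

**Example (Hiding Dispersion).** Suppose the query is $X$ under one hypothesis and $X+E$ under the other, where $\|E\|_1\le W$ and $\mathbb E[E\mid X]=0$. Taking $T=X$ gives closeness to order 2. Scale $4W/\sqrt\epsilon$ then suffices, where the Wasserstein calibration from this coupling is $W/\epsilon$.

### 3.4 Comparison with Nonadditive Mechanisms

**Theorem 4.** Let $\alpha>0$.

(a) Let $K$ be a Markov kernel on $\mathbb R^m$ with $\operatorname{err}(K(x)-x)\le\alpha$ for all $x$. If $K(F+a)$ is private for every $a\in\mathbb R^m$, then $\mathrm{OPT}\le\alpha$.

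(b) Let $\mathcal M$ be any $(\epsilon,\delta)$-distribution private mechanism with $\operatorname{err}(\mathcal M(\mathfrak d)-F(\mathfrak d))\le\alpha$ for every dataset $\mathfrak d$. For $0<\lambda\le1/2$, the mechanism $F+(2\alpha/\lambda)V$ is $(\epsilon+2\lambda,e^\lambda\delta)$-distribution private.

Part (a) extends the lower bound of Theorem 1 to all kernels whose guarantee survives a change of origin, as the guarantees of Wasserstein mechanisms do.

The factor $1/\lambda$ in (b) is unavoidable for additive noise. Suppose $F$ equals $0$ under one hypothesis and $1$ under the other. The constant output $1/2$ is perfectly private and has bounded error. Additive noise needs error of order $1/\epsilon$, by Theorem 5(a) below with $k=1$.

## 4 PRIVACY-UTILITY TRADEOFFS

### 4.1 Hiding a Parity

Let the dataset consist of $k$ fair bits and let $F$ be their sum. The global property is whether $F$ is even or odd, and we protect both orders of this pair. We call this the *parity instance*.

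**Theorem 5.** Consider the parity instance with $0<\epsilon<1$.

(a) For every $k\ge1$, the noise $4\epsilon^{-1/k}V$ is $(\epsilon,0)$-private. Every $(\epsilon,0)$-private additive noise has error at least $\epsilon^{-1/k}/(4\pi)$.

For the remaining parts let $\epsilon\le1/4$, $n=\lceil\frac12\log_2(1/\epsilon)\rceil$ and $k=2n$, so that $8V$ is $(\epsilon,0)$-private.

(b) For every $\delta<1$, the Approximate Wasserstein Mechanism uses scale at least $1/\epsilon$.

(c) Laplace noise of scale $b$ is $(\epsilon,0)$-private only if $b\ge1/(4\epsilon\sqrt n)$.

(d) For $\delta\le\epsilon/2$, Laplace noise of scale $b$ is $(\epsilon,\delta)$-private only if $b\ge\sqrt{1/\epsilon-1}/\pi$. Gaussian noise of standard deviation $\sigma$ is $(\epsilon,\delta)$-private only if $\sigma\ge\sqrt{2\ln(1/\epsilon)}/\pi$.

Part (a) shows that Theorem 3 is tight up to an absolute constant for every $k$.

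Parts (c) and (d) concern the true privacy of the noise. They therefore apply to the calibrations of Ding (2022) and Yang et al. (2026), and to any later one. The General Wasserstein Mechanism of Pierquin et al. (2024) requires the noise to hide a unit shift on this instance. For pure privacy this costs error $\Omega(1/\epsilon)$ whatever the noise distribution, by (a) with $k=1$.

### 4.2 Limits of a Fixed Noise Distribution

Call a noise $U$ *$C$-competitive* if the following holds for all instances and privacy parameters. Whenever $F+Z$ is private and $\operatorname{err}(Z)<\infty$, some $s\ge0$ makes $F+sU$ private with $\operatorname{err}(sU)\le C\operatorname{err}(Z)$. By Theorem 1, $V$ is $4C_0m$-competitive.

**Theorem 6.**

(a) If $m\ge3$, every $C$-competitive noise has $C\ge m/9$.

(b) If $m=1$, no noise with a finite exponential moment is $C$-competitive for any $C$.

(c) If $m=1$ and $\operatorname{err}$ is replaced by the $L^p$ norm with $1\le p<\infty$, no noise is $C$-competitive for any $C$.

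## 5 CONCLUDING REMARKS

One noise distribution, with one scale parameter, is optimal among additive mechanisms on every scalar instance up to an absolute constant. In higher dimensions it has the best ratio available to a fixed distribution, again up to a constant.

We have not optimized $C_0$. On instances where Laplace noise is already near optimal, such as two point masses with small $\epsilon$, it beats our noise by a constant factor, and a curator should use the smaller of the two. It remains open to find the best competitive constant and to calibrate efficiently in high dimensions.

## References

- G. Ateniese, L. Mancini, A. Spognardi, A. Villani, D. Vitali and G. Felici. Hacking smart machines with smarter ones. *Int. J. Security and Networks*, 2015.
- C. Boll. *Comparison of experiments in the infinite case and the use of invariance in establishing sufficiency*. PhD thesis, Stanford, 1955.
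- M. Chen and O. Ohrimenko. Protecting global properties of datasets with distribution privacy mechanisms. *AISTATS*, 2023. arXiv:2207.08367.
- N. Ding. Kantorovich mechanism for Pufferfish privacy. *AISTATS*, 2022.
- N. Ding, W. Yang and Z. Zhang. α-Wasserstein mechanism for Rényi Pufferfish privacy. arXiv:2605.05723, 2026.
- K. Ganju, Q. Wang, W. Yang, C. Gunter and N. Borisov. Property inference attacks on fully connected neural networks using permutation invariant representations. *CCS*, 2018.
- Q. Geng and P. Viswanath. The optimal noise-adding mechanism in differential privacy. *IEEE Trans. Inf. Theory*, 2016.
- A. Ghosh, T. Roughgarden and M. Sundararajan. Universally utility-maximizing privacy mechanisms. *SIAM J. Comput.*, 2012.
- A. E. Ingham. A note on Fourier transforms. *J. London Math. Soc.*, 1934.
- Y. Kawamoto and T. Murakami. Local obfuscation mechanisms for hiding probability distributions. *ESORICS*, 2019.
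- D. Kifer and A. Machanavajjhala. Pufferfish: a framework for mathematical privacy definitions. *ACM TODS*, 2014.
- E. Lehmann and J. Romano. *Testing Statistical Hypotheses*. Springer, 2005.
- S. Nietert, R. Cummings and Z. Goldfeld. Outlier-robust optimal transport: duality, structure, and statistical analysis. *AISTATS*, 2022.
- C. Pierquin, A. Bellet, M. Tommasi and M. Boussard. Rényi Pufferfish privacy: general additive noise mechanisms and privacy amplification by iteration via shift reduction lemmas. *ICML*, 2024.
- S. Song, Y. Wang and K. Chaudhuri. Pufferfish privacy mechanisms for correlated data. *SIGMOD*, 2017.
- P. H. van Cittert. Zum Einfluß der Spaltbreite auf die Intensitätsverteilung in Spektrallinien II. *Z. Physik*, 1931.
- W. Yang, N. Ding, Z. Zhang et al. Noise reduction for Pufferfish privacy: a practical noise calibration method. arXiv:2601.06385, 2026.
- V. M. Zolotarev. Metric distances in spaces of random variables and their distributions. *Mat. Sbornik*, 1976.

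## A ERROR AND NOISE ESTIMATES

### A.1 Proof of Lemma 2.1

Put $x=\Phi(Z/\alpha)$. Since $t\le\phi(t)+\phi(t)^2/9$, we have $\|Z/\alpha\|_1\le x+x^2/9$.

The AM–GM inequality gives $\frac12+\frac12+x^3/48\ge x/2$. Hence
$$x+x^2/9\le1+x/2+x^2/8+x^3/48\le e^{x/2}.$$
Also $\phi(t/4)\le\phi(t)/2$, so $\Phi(Z/s)\le x/2$. Therefore
$$\|Z/s\|_1e^{\Phi(Z/s)}\le(\alpha/s)e^x,$$
and $\mathbb Ee^x\le2$ proves the first claim. The other two follow from $e^{\Phi}\ge1$ and $e^{\Phi(y)}-1\le\|y\|_1e^{\Phi(y)}$. ∎

### A.2 Proof of Lemma 3.1

*Derivatives of $u$.* For real $x$ let $z=x+i$ and
$$v(x)=\frac{\sin z}{z}=\frac12\int_{-1}^1e^{itz}\,dt .$$
Since $|\sin z|^2=\sin^2x+\sinh^21$, we have $u=|v|^2/\sinh^21$ and $|v|\ge\sinh1/|z|$. For $k\ge1$, integration by parts gives
$$|v^{(k)}(x)|=\frac12\Big|\int_{-1}^1t^ke^{itz}dt\Big|\le\frac1{2|z|}\Big(2\cosh1+2k\int_0^1t^{k-1}\cosh t\,dt\Big)\le\frac{2\cosh1}{|z|}.$$
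As $2\coth1<3$, we get $|v^{(k)}|\le3^k|v|$ for all $k\ge0$. The Leibniz rule applied to $v\bar v$ yields
$$|u^{(k)}|\le6^ku .\tag{4}$$

*Translates of $u$.* We have $(1+x^2)/(1+(x+y)^2)\le(1+|y|)^2$. Replacing $x$ by $x+y$ multiplies $\sin^2x+\sinh^21$ by at most $\min\{1+|y|,2\}$, because $\sin^2$ is 1-Lipschitz with values in $[0,1]$ and $\sinh1>1$. Thus
$$u(x+y)\le\min\{1+|y|,2\}\,(1+|y|)^2\,u(x).\tag{5}$$

*The product.* The function $u$ extends to an entire function with $u(0)=1$. So the product defining $\xi$ converges locally uniformly on $\mathbb C$, together with its derivatives, and it is positive on $\mathbb R$.

We have $u\le1$, and $u(x)\le\coth^21/5<1/e$ for $|x|\ge2$. The product is therefore at most $e^{1-\sqrt{|x|/20}}$, and it can be normalized to a density.

Apply the Leibniz rule and (4) to the partial products and pass to the limit. This gives
$$|\xi^{(k)}|\le\Big(\sum_{n\ge1}\frac6{10n^2}\Big)^k\xi=\Big(\frac{\pi^2}{10}\Big)^k\xi\le\xi .$$
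By (5),
$$\ln\frac{\xi(x+y)}{\xi(x)}\le3\sum_{n\ge1}\ln\Big(1+\frac{|y|}{10n^2}\Big).$$
The right side is at most $\pi^2|y|/20\le|y|$. It is also at most
$$3\int_0^\infty\ln\Big(1+\frac{|y|}{10t^2}\Big)dt=3\pi\sqrt{|y|/10}\le3\sqrt{|y|}.$$
So $\xi$ is 1-regular. Taking products over coordinates and rescaling shows that $sV$ has an $s$-regular density.

*The error.* The decay bound and dominated convergence give $\alpha_0:=\operatorname{err}(V_1)<\infty$. By independence and Lemma 2.1,
$$\mathbb E\,e^{\Phi(V/(4m\alpha_0))}\le\Big(1+\frac1{2m}\Big)^m\le2 .$$
Take $C_0=4\alpha_0$. ∎

## B ADDITIONAL PROOFS

### B.1 Simulating Other Noise (Theorem 2)

(a) Apply Lemma 3.2 to the density $h$ of $sV$ and the noise $-Z$. It gives $\tilde h\ge0$ with $\mathbb E\,\tilde h(x-Z)=h(x)$. Integrating in $x$ shows that $\int\tilde h=1$. Let $R$ have density $\tilde h$.

(b) Apply (a) in dimension one to each coordinate with $\alpha_l>0$, and take $R_l=0$ otherwise. Choose the $R_l$ mutually independent and independent of $Z$. The new mechanism is then the post-processing $(F+AZ)+AR$.

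(c) The case $\alpha=0$ is trivial. By (4) and (5), the density of $V^{(N)}$ satisfies the first two hypotheses of Lemma 3.2 at scale 1, with $\omega(y)=2^N(1+|y|)^{2N}$. Considering $|y|\le1$ and $|y|>1$ separately gives
$$\min\{|y|,2\}\,\omega(y)\le2\cdot8^N(|y|+|y|^{2N}).$$
For $y=-Z/s$ and $s=8^{N+1}\alpha$, the expectation is at most $4\cdot8^N/8^{N+1}=1/2$. So (3) holds. As in (a), $sV^{(N)}$ has the law of $Z+R$, and the claim follows by post-processing. ∎

### B.2 Matching Moments (Theorem 3)

Let $g$ be an $s$-test and put $r=W/s=k\epsilon^{1/k}/8\le k/8$. By (1), the $k$-th derivative of $g$ along a vector $y$ is at most $(\|y\|_1/s)^kg$ in absolute value.

On $G$, expand $g(X)$ and $g(Y)$ about $T$ to degree $k-1$. By Taylor's theorem and (2), each remainder is at most
$$\frac{r^ke^r}{k!}\,g(T)\le\frac{r^ke^{2r}}{k!}\,g(Y)$$
in absolute value. The coefficients of the two Taylor polynomials are the same bounded functions of $T$. By Definition 3.3, the polynomials therefore have equal expectations on $G$. Hence
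$$\mathbb E[\mathbf 1_Gg(X)]\le\Big(1+\frac{2r^ke^{2r}}{k!}\Big)\mathbb E[\mathbf 1_Gg(Y)].$$
Using $k!\ge(k/e)^k$ and $e^{5/4}<4$,
$$\frac{2r^ke^{2r}}{k!}\le2\epsilon\,(e^{5/4}/8)^k\le\epsilon .$$
The complement of $G$ contributes at most $\delta$, so $\mathbb Eg(X)\le e^\epsilon\,\mathbb Eg(Y)+\delta$. Theorem 1(a) gives the privacy claim. ∎

### B.3 Nonadditive Mechanisms (Theorem 4)

(a) Let $A_N$ be uniform on $[-N,N]^m$, and let $\zeta_{N,x}$ be the law of $K(x+A_N)-(x+A_N)$. Each of these laws integrates $e^{\Phi(\cdot/\alpha)}$ to at most 2. So the sequence $\zeta_{N,0}$ is tight, and along a subsequence it converges weakly to a law $\zeta$ with the same bound.

For fixed $x$, the total variation distance between $\zeta_{N,x}$ and $\zeta_{N,0}$ is at most that between $x+A_N$ and $A_N$, which tends to zero. Thus $\zeta_{N,x}$ converges weakly to $\zeta$ along the same subsequence, for every $x$.

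Let $h:\mathbb R^m\to[0,1]$ be continuous. Apply privacy of $K(F+a)$ to the function $h(\cdot-a)$, and average over $a=A_N$. This gives
$$\iint h(x+z)\,\zeta_{N,x}(dz)\,f_{\theta_i}(dx)\le e^\epsilon\iint h(x+z)\,\zeta_{N,x}(dz)\,f_{\theta_j}(dx)+\delta .$$
By dominated convergence the same holds with $\zeta$ in place of $\zeta_{N,x}$. Continuous $[0,1]$-valued functions approximate any Borel indicator in $L^1(f_{\theta_i}*\zeta+f_{\theta_j}*\zeta)$. So noise with law $\zeta$ is private and has error at most $\alpha$.

(b) Let $s=2\alpha/\lambda\ge4\alpha$ and let $g$ be an $s$-test. Fix a dataset $\mathfrak d$ and put $Z=\mathcal M(\mathfrak d)-F(\mathfrak d)$. Lemma 2.1 gives $\mathbb Ee^{\Phi(Z/s)}\le e^\lambda$, and Jensen's inequality then gives $\mathbb Ee^{-\Phi(Z/s)}\ge e^{-\lambda}$. By (2),
$$e^{-\lambda}g(F(\mathfrak d))\le\mathbb E\,g(\mathcal M(\mathfrak d))\le e^\lambda g(F(\mathfrak d)).$$
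Averaging over the data and using privacy of $\mathcal M$, we obtain
$$\int g\,df_{\theta_i}\le e^\lambda\Big(e^{\epsilon+\lambda}\int g\,df_{\theta_j}+\delta\Big).$$
Now apply Theorem 1(a). ∎

## C LOWER BOUND PROOFS

### C.1 The Parity Instance (Theorem 5)

Let $\mu$ and $\nu$ be the laws of $F$ given even and odd parity. The signed measure $\mu-\nu$ has mass $2^{1-k}(-1)^j\binom kj$ at $j=0,\dots,k$. It annihilates polynomials of degree below $k$, and the characteristic functions satisfy $|\hat\mu(t)-\hat\nu(t)|=2|\sin(t/2)|^k$.

Suppose $F+Z$ is $(\epsilon,\delta)$-private, with output laws $P$ and $Q$. Add the inequalities $P(S)\le e^\epsilon Q(S)+\delta$ and $Q(S^c)\le e^\epsilon P(S^c)+\delta$. This gives
$$P(S)-Q(S)\le\frac{e^\epsilon-1+2\delta}{e^\epsilon+1}\le\frac\epsilon2+\delta .$$
Characteristic functions differ by at most twice the total variation distance. Hence, for all real $t$,
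$$|\mathbb Ee^{itZ}|\,|\sin(t/2)|^k\le\epsilon/2+\delta .\tag{6}$$

(a) Taking $T=k/2$ shows that $\mu$ and $\nu$ are $(k/2,0)$-close to order $k$, in either order. Theorem 3 gives the scale $4\epsilon^{-1/k}$.

Conversely, let $Z$ be $(\epsilon,0)$-private with $\operatorname{err}(Z)\le\alpha$. By Lemma 2.1, $|\mathbb Ee^{itZ}|\ge1-2\alpha t\ge1/2$ for $0\le t\le1/(4\alpha)$. On this interval (6) gives $|\sin(t/2)|^k\le\epsilon<1$, so $1/(4\alpha)<\pi$. Using $\sin(t/2)\ge t/\pi$ at $t=1/(4\alpha)$ gives $\alpha\ge\epsilon^{-1/k}/(4\pi)$.

For $k=2n\ge\log_2(1/\epsilon)$ we have $4\epsilon^{-1/k}\le8$, so $8V$ is private.

(b) The supports of $\mu$ and $\nu$ are at distance 1. So $(W,\delta)$-closeness with $\delta<1$ forces $W\ge1$.

(c) Put $r=e^{-1/b}$. The two output densities at the point $n$, multiplied by $2b$, are
$$p=\sum_j\mu(j)r^{|j-n|},\qquad q=\sum_j\nu(j)r^{|j-n|}.$$
Both are at most 1. The densities are continuous, so pure privacy gives $|p-q|\le\tanh(\epsilon/2)(p+q)\le\epsilon$.

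The Poisson kernel $P_r(t)=(1-r^2)/(1-2r\cos t+r^2)$ has Fourier coefficients $r^{|l|}$. It satisfies $P_r\ge(1-r)/(1+r)=\tanh(1/(2b))$. Therefore
$$|p-q|=\frac1\pi\int_{-\pi}^\pi P_r(t)\sin^{2n}(t/2)\,dt\ \ge\ 2\tanh\Big(\frac1{2b}\Big)\binom{2n}n4^{-n}\ \ge\ \frac{\tanh(1/(2b))}{\sqrt n}.$$
So $\tanh(1/(2b))\le\epsilon\sqrt n$. Since $n\le\log_2(1/\epsilon)$ and $\epsilon\le1/4$, we have $\epsilon\sqrt n\le1/2$. On $[0,1/2]$ we have $\operatorname{artanh}x\le2x$, which gives $b\ge1/(4\epsilon\sqrt n)$.

(d) At $t=\pi$, inequality (6) reads $1/(1+\pi^2b^2)\le\epsilon$ for Laplace noise and $e^{-\pi^2\sigma^2/2}\le\epsilon$ for Gaussian noise. ∎

### C.2 Fixed Noise Distributions (Theorem 6)

A competitive noise $U$ must have positive finite error, so we normalize its error to 1.

(a) By Jensen's inequality $\mathbb E\Phi(U)\le\ln2$. So some coordinate $l$ has $\mathbb E\phi(|U_l|)\le\ln2/m$. Consider the point masses at $0$ and at the $l$-th unit vector, protected in both orders, with $\epsilon=1$ and $\delta=0$. Laplace noise of scale 1 in coordinate $l$ alone is private and has error at most 2. So some $s\le2C$ makes $sU$ private.

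Apply (6) to coordinate $l$ with $k=1$ and $t=\pi$. It gives $|\mathbb Ee^{i\pi sU_l}|\le1/2$, and therefore
$$\tfrac12\le\mathbb E\min\{2,\pi s|U_l|\}\le\max\{2,\pi s\}\,\mathbb E\phi(|U_l|)\le\max\{2,\pi s\}\frac{\ln2}m .$$
For $m\ge3$ this forces $\pi s\ge m/(2\ln2)$. Hence $C\ge m/(4\pi\ln2)\ge m/9$.

(b) Fix $a\in(0,1)$. For small $\epsilon$, form an instance with two protected pairs, each in both orders. The first is the parity pair with $k\ge\log_2(1/\epsilon)$, and the second is its dilation by $a$. Both are $(k/2,0)$-close to order $k$, so $8V$ is $(\epsilon,0)$-private.

If $U$ is $C$-competitive, some $s_\epsilon\le8CC_0$ makes $s_\epsilon U$ private. Write $\hat U$ for the characteristic function of $U$. By (6),
$$|\hat U(\pi s_\epsilon)|\le\epsilon/2,\qquad|\hat U(\pi s_\epsilon/a)|\le\epsilon/2 .$$
Let $s$ be a limit point of $s_\epsilon$ as $\epsilon\to0$. Then $\pi s$ and $\pi s/a$ are zeros of $\hat U$, and $s\ne0$ because $\hat U(0)=1$. So every $a\in(0,1)$ is a ratio of two real zeros of $\hat U$.

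If $U$ has a finite exponential moment, then $\hat U$ is analytic in a strip around the real axis and has only countably many real zeros. This is a contradiction.

(c) Let $L\ge2$ and $q=L^{-p}\le1/2$. Let $\nu$ be the point mass at 0, and let $\mu$ put mass $1-q$ at 0 and mass $q$ at $L$. Protect both orders. Let $Z$ equal $jL$ with probability $(1-q)q^j$ for $j\ge0$. Then
$$\mathbb E|Z|^p\le\sum_{j\ge1}j^p2^{1-j},$$
which does not depend on $L$. The likelihood ratio of the two output laws is $1-q$ at $0$ and $2-q$ at every other atom. So $Z$ is $(\ln2,0)$-private.

If $U$ is competitive in $L^p$, there is a constant $B$ such that, for every $L$, some $s\le B$ makes $sU$ private. Choose $\rho$ with $\Pr(B|U|\le\rho)\ge1/2$. For $L>\rho$, privacy applied to the set $[L-\rho,\infty)$ gives
$$\frac q2\le q\Pr(L+sU\ge L-\rho)\le2\Pr(sU\ge L-\rho)\le2\Pr(B|U|\ge L-\rho).$$
Thus $L^p\Pr(B|U|\ge L-\rho)\ge1/4$ for all large $L$. This contradicts $\mathbb E|U|^p<\infty$. ∎
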